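# How much coherence does quantum entropy estimation need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wu showed that quantum algorithms estimate Shannon and Rényi entropies of a distribution on $n$ labels with polynomially fewer queries than classical algorithms. We determine how much of this advantage survives when all qubits must be measured after at most $D$ queries, with unlimited classical memory between such runs. For every fixed order $0<\alpha\le\infty$ and constant additive error, we find the optimal total number of queries to a purified oracle, up to polylogarithmic factors. The same answer holds for the string oracles of Li and Wu when $\alpha\le3$ or $\alpha=\infty$. Shannon entropy takes $\tilde\Theta(n/D)$ queries for $D\le\sqrt n$, so short runs already help. Min-entropy takes $\tilde\Theta(\min\{n,n^3/D^3\})$ queries for $D\le n^{3/4}$, so it has no polynomial speedup until a single run makes more than $n^{2/3}$ queries. Every integer order $\alpha\ge2$ has a similar threshold; for the collision entropy it is $n^{1/4}$.

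The thresholds come from a lower bound method that weights each measurement transcript by its smallest probability over a family of nearby inputs. This lets us analyze each run separately, although earlier runs have revealed information about the input. The method also gives tradeoff lower bounds for $k$-distinctness.

## 1 Introduction

**Motivations.** For a distribution $p$ on $[n]$, let $P_\alpha(p)=\sum_ip_i^\alpha$ and $H_\alpha(p)=\frac1{1-\alpha}\log P_\alpha(p)$. The limits $\alpha\to1$ and $\alpha\to\infty$ give the Shannon entropy and the min-entropy. At constant additive error, the classical sample complexity is $\Theta(n/\log n)$ for $\alpha=1$ [VV11] and $\Theta(n\log n)$ for $\alpha=\infty$ [AK26]. It is $\Theta(n^{1-1/\alpha})$ for integers $\alpha\ge2$ and $n^{\max\{1,1/\alpha\}-o(1)}$ for non-integers [AOST17].

Li and Wu [LW17], building on [BHH11], gave a quantum speedup for every finite order. They use amplitude estimation for Shannon entropy and non-integer orders, and reduce integer orders and min-entropy to $k$-distinctness. Their $\tilde O(\sqrt n)$ bound for Shannon entropy is optimal [BKT18]. Later algorithms use $\tilde O(n^{1/(2\alpha)})$ queries for $\alpha<1$ [WZL24] and $\tilde O(n^{\max\{1/2,1-1/\alpha\}})$ for non-integer $\alpha>1$ [XGWL26]. Xiong [Xio26] improved the integer orders. All of these algorithms stay coherent for polynomially many queries.

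**Main question.** *Can the speedups be obtained from many short quantum computations instead?*

Sun and Zheng [SZ19] studied algorithms whose runs make at most $D$ queries each, and proved the block sensitivity bound $\Omega(\mathrm{bs}/D)$. Hamoudi, Liu, and Sinha [HLS24] showed that finding a collision in a random function with range $[n]$ then takes $\Theta(\sqrt{n/D})$ queries, for $D\le n^{1/3}$. Both bounds fall as soon as $D$ grows. We show that Shannon entropy behaves in this way, but integer orders $\alpha\ge2$ and min-entropy do not.

**Distributions as oracles.** In the *string model* of [BHH11, LW17], one queries a function $O\colon[S]\to[n]$, and $p_i=|O^{-1}(i)|/S$. The complexity is the worst case over $S$. In the *purified model* [GL20], used in most later work, one applies a unitary $U$ such that measuring a designated register of $U|0\rangle$ gives a sample from $p$. Inverse and controlled queries are allowed in both models. A string oracle implements a purified oracle, so lower bounds for strings hold in both.

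A *$(T,D)$-algorithm* executes a sequence of quantum circuits, called *runs*. Each run makes at most $D$ queries and then measures all its qubits, and may depend arbitrarily on earlier outcomes. The total number of queries is at most $T$. Parallel queries count separately, and the oracle is the same in every run.

**Our results.** Put $e_j=2-2^{1-j}$, so that $e_0=0$ and $e_j=1+e_{j-1}/2$. For $1<\alpha\le\infty$ define
$$N=n^{1-1/\alpha},\qquad f_j(n,D)=n^{-(j+1)/\alpha}(n/D)^{1+e_j},\qquad F=\min\Big\{N,\ \sup_{j\ge1}f_j(n,D)\Big\}.$$
In particular $f_1=N^2/D^2$. Let
$$B=\begin{cases}n^{1/\alpha}/D,&0<\alpha\le1,\\ \max\{n/D,\,F\},&1<\alpha<\infty,\ \alpha\notin\mathbb N,\\ F,&\alpha\in\{2,3,\dots\}\cup\{\infty\}.\end{cases}$$
This is nonincreasing in $D$. Let $D^*$ be the point where $B=D$. Throughout, $\alpha$ and the additive error $\epsilon>0$ are arbitrary constants, and algorithms must succeed with probability $2/3$.

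**Theorem 1.1.** *For $0<\alpha\le\infty$ and $1\le D\le D^*$, there is a $(\tilde O(B),D)$-algorithm that estimates $H_\alpha(p)$, in both models.*

Our main result is the converse.

**Theorem 1.2.** *For $1\le D\le D^*$, every $(T,D)$-algorithm that estimates $H_\alpha(p)$ has*

- *(a) $T=\tilde\Omega(\min\{n,n^3/D^3\})$ when $\alpha=\infty$, in both models;*
- *(b) $T=\Omega(\min\{N,N^2/D^2\})$ when $1<\alpha<\infty$, in both models;*
- *(c) $T=\Omega(F)$ when $1<\alpha<\infty$, in the purified model;*
- *(d) $T=\tilde\Omega(n^{\max\{1,1/\alpha\}}/D)$ when $\alpha=1$ or $\alpha$ is a finite non-integer, in both models.*

So the purified complexity is $\tilde\Theta(B)$ for every order. For strings, the same holds when $\alpha\le3$, when $\alpha=\infty$, and when $D\le\sqrt N$. Indeed, $F=N$ if $D\le\sqrt N$. If $D>\sqrt N$ and $1<\alpha\le3$, then $f_{j+1}/f_j\le n^{-1/\alpha}\sqrt{n/D}\le1$, so $F=f_1$.

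Runs longer than $D^*$ give no further polynomial gain, because an algorithm with $T\le D^*$ is a $(T,D^*)$-algorithm. For integers $\alpha\ge2$, the exponent of $D^*$ is that of Xiong's algorithm.

| $\alpha$ | total queries | speedup starts at $D=$ | $D^*$ |
|---|---|---|---|
| $0<\alpha\le1$ | $n^{1/\alpha}/D$ | $1$ | $n^{1/(2\alpha)}$ |
| $2$ | $\min\{n^{1/2},\,n/D^2\}$ | $n^{1/4}$ | $n^{1/3}$ |
| $3$ | $\min\{n^{2/3},\,n^{4/3}/D^2\}$ | $n^{1/3}$ | $n^{4/9}$ |
| $4$ (purified) | $\min\{n^{3/4},\,n^{7/4}/D^{5/2}\}$ | $n^{2/5}$ | $n^{1/2}$ |
| $\infty$ | $\min\{n,\,n^3/D^3\}$ | $n^{2/3}$ | $n^{3/4}$ |

*Table 1: Optimal tradeoffs for $D\le D^*$, up to polylogarithmic factors.*

**Corollary 1.3.** *Let $\theta(\alpha)=\max_{j\ge1}\frac{e_j-j/\alpha}{1+e_j}$. For integers $\alpha\ge2$, classical sampling is optimal up to a constant factor when $D\le n^{\theta(\alpha)}$ in the purified model, and when $D\le\sqrt N$ in the string model.*

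Non-integer orders $\alpha>3$ show both behaviors. Their purified complexity falls until $D=n^{1/\alpha}$, stays flat until $D=n^{\theta(\alpha)}$, and then falls again. We also obtain a bound for the subroutine that Li and Wu use.

**Theorem 1.4.** *For fixed $k\ge2$, a $(T,D)$-algorithm for $k$-distinctness on strings of length $S$, over an alphabet of size a large enough multiple of $S$, has $T=\Omega(\min\{S,(S/D)^{3-2^{2-k}}\})$.*

For example, element distinctness needs linearly many queries when $D\le\sqrt S$.

**Techniques.** For the thresholds we plant one heavy label among many light ones. Within a run we bound higher-order differences of the algorithm's state, as Ambainis, Kokainis, and Vihrovs [AKV26] do for $k$-distinctness. The exponents $e_j$ also appear in [LZ19, Bel26].

Such arguments rely on a symmetric input distribution, and conditioning on earlier measurements destroys the symmetry. Our new step is to weight a transcript by its *minimum* probability over the inputs being compared. This weight is dominated by the true transcript law of each input, which restores the symmetry wherever it is needed. A stopping argument, in the style of the Hellinger process [JS03], shows that these weights still control the algorithm's advantage.

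Part (d) uses the random interruptions of [HLS24] to bound the acceptance probability on a complex disc. We then match moments one label at a time, as Kayal, Magniez, Sen, and Szabó [KMSS26] do for unrestricted algorithms.

Our algorithms split the search for heavy labels into independent trials. The most demanding trials use flows in the style of learning graphs [BL11, Bel12].

**Open questions.** For strings, we do not match the upper bound in general when $3<\alpha<\infty$ and $D>\sqrt N$. We do not optimize the dependence on $\epsilon$. Our thresholds also do not cover runs with $D$ layers of many parallel queries.

**Notations.** Logarithms are natural unless marked. Hidden constants, including powers of $\log n$, may depend on $\alpha$ and $\epsilon$. We write $\gamma$ for a sufficiently small constant. "With high probability" means $1-n^{-c}$ for as large a constant $c$ as needed.

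## 2 Master subroutines

Sections 2–6 prove Theorem 1.1. The lower bounds in Section 7 can be read independently.

Within a run, we can query a *list* of independent samples from $p$ at constant cost. For strings, choose random positions in advance. For a purified oracle, imagine one register in state $U|0\rangle$ per entry, with a query adding its label to an answer register. Labels act only as controls, so they behave as classical samples. Conjugate every such register by $U$, as in [Zha19]. The registers now start in $|0\rangle$, and a query applies $U$, adds the label, and applies $U^\dagger$. Each run uses new lists.

The **first** subroutine skips irrelevant samples.

**Lemma 2.1 (scanning).** *With high probability, we can simulate a pass through $M\le\mathrm{poly}(n)$ samples that reports the time and label of each sample in a set $G$. The set may change after each report. Given a bound $t$ on the number of reports, this takes $\tilde O(M/D+\sqrt{M(1+t)})$ queries, in runs of at most $D$.*

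*Proof.* Assume $t\le M$. A run takes a list of $b$ samples and finds its first entry in $G$, if there is one. This costs $\tilde O(\sqrt b)$ queries [DH96], or one query if $b=1$. Discarding the entries after that one leaves the law of the pass unchanged. There are at most $M/b+t+1$ runs. Take $b=\lceil\min\{D^2/\mathrm{polylog}\,n,\ M/(1+t)\}\rceil$. ∎

**Corollary 2.2.** *Given a label $i$, $1/\mathrm{poly}(n)\le q\le1$, and $\eta\ge1/\mathrm{polylog}\,n$, we can estimate $p_i$ within $\eta\max\{p_i,q\}$ with high probability, using $\tilde O(1/(qD)+q^{-1/2})$ queries.*

*Proof.* Scan for $i$ until there have been $k=\Theta(\eta^{-2}\log n)$ reports or $\lceil k/q\rceil$ samples. Output the observed frequency. Apply Bernstein's inequality with a union bound over all times. ∎

The **second** subroutine detects repeated labels in one run. Let $X_1,\dots,X_{k+1}$ be sets of positions, any two equal or disjoint. Each position holds a label or is blank. An *$l$-chain* is a set of $l$ distinct positions $u_1\in X_1,\dots,u_l\in X_l$ holding the same label. Fix numbers $s_l>0$. Let $\vartheta_l(i)$ be the number of $l$-chains of label $i$ divided by $s_l$, and let $\vartheta_0(i)=1$.

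**Theorem 2.3 (chain search; Appendix A).** *Suppose the input satisfies these promises, with $C\ge1$:*

- *$\vartheta_{l'}(i)\le C\vartheta_l(i)$ for all $i$ and $0\le l\le l'\le k$;*
- *$\sum_i\vartheta_l(i)\le t_l$ for $1\le l\le k$;*
- *if there is a $(k+1)$-chain, then the label $i$ of one such chain has $\vartheta_l(i)\ge1$ for all $l\le k$.*

*For any $1=v_0\ge\dots\ge v_k>0$, with $v_{k+1}=t_{k+1}=0$, deciding whether a $(k+1)$-chain exists has bounded-error quantum query complexity at most*
$$\mathrm{poly}(C,k)\cdot\max_{1\le l\le k+1}\sqrt{|X_l|\,(1+t_lv_l^2)/v_{l-1}}.$$

Below we allow runs of $\tilde O(D)$ queries. This suffices, because dividing $D$ by a polylogarithm changes $B$ by at most a polylogarithm. When $D$ is itself polylogarithmic, the algorithms use only sampling and scanning, which respect the limit exactly. Since $D\le B$, we also have $\sqrt M\le\max\{M/D,B\}$ for every $M$.

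## 3 Shannon entropy estimation

**Theorem 3.1.** *Theorem 1.1 holds for $\alpha=1$.*

*Proof.* We use the master algorithm of [LW17], with Corollary 2.2 in place of amplitude estimation. Let $q=\gamma/n$ and $I\sim p$. The variable $-\log\max\{p_I,q\}$ lies in $[0,\log(n/\gamma)]$, and its mean is within $nq=\gamma$ of $H_1(p)$. Average $O(\log^2n)$ independent copies, each evaluated within $O(\gamma)$ at cost $\tilde O(n/D+\sqrt n)$. ∎

## 4 Non-integer Rényi entropy estimation

For finite $\alpha\ne1$, it suffices to estimate $P_\alpha(p)$ within $\gamma P$, given an upper bound $P\ge P_\alpha(p)$. Start with $P=\max\{1,n^{1-\alpha}\}$, and halve $P$ while the estimate is at most $P/4$. For $\alpha>1$ put $\nu=P^{-1/(\alpha-1)}\le n$. Jensen's inequality gives
$$P_l(p)\le\nu^{1-l}\qquad(1\le l\le\alpha).\tag{4.1}$$

Let $a=\lceil\alpha\rceil-1$. A *trial* at scale $q\le\min\{1,P^{1/\alpha}\}$ has parameters $\sigma\le1$ and $\rho_1\le\dots\le\rho_{a+1}=1$.

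> **Algorithm 1: one trial.**
> 1. Keep each label independently with probability $\sigma$. Treat the others as blank.
> 2. Take $a+1$ independent lists, the $l$-th of Poisson length with mean $\rho_l/q$.
> 3. Output the *complete* labels, meaning the kept labels that occur in every list.

Its *yield* is $y=\sigma\rho_1\cdots\rho_aP/q^\alpha$. We always arrange $y\le1$. For $\alpha>1$ write $L=q\nu\le\nu^{1/\alpha}$, so that $P/q^\alpha=\nu/L^\alpha$.

**Theorem 4.1.** *Theorem 1.1 holds for finite non-integer $\alpha$.*

*Proof.* For a small constant $c$, probabilities below $c/\nu$ (if $\alpha>1$) or $cn^{-1/\alpha}$ (if $\alpha<1$) contribute at most $\gamma P/2$. Cover the remaining range by $O(\log n)$ scales $q$, halving from $\min\{1,P^{1/\alpha}\}$. Thus $L=\Omega(1)$. The functions $g_q(x)=\max\{0,1-|\log_2(x/q)|\}$ sum to one on this range. It suffices to estimate each $\sum_ip_i^\alpha g_q(p_i)$ within $P/\log^2n$.

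A trial outputs labels independently, label $i$ with probability $\pi(p_i)$, where
$$\pi(x)=\sigma\prod_l(1-e^{-\rho_lx/q})\le\sigma\rho_1\cdots\rho_a(x/q)^a\min\{1,x/q\}\le yx^\alpha/P.$$
So it outputs at most $y$ labels in expectation. Summing $p_i^\alpha g_q(p_i)/\pi(p_i)$ over them gives an unbiased estimator, with terms $O(P/y)$ and variance $O(P^2/y)$. Using the estimates of Corollary 2.2 changes each term by $O(\eta P/y)$. By the Chebyshev and Markov inequalities, $\tilde O(1/y)$ trials and $\eta=1/\mathrm{polylog}\,n$ give failure probability at most $\log^{-3}n$. The $\tilde O(1)$ probability estimates cost $\tilde O(B)$.

We implement the trials with Lemmas 4.2 and 4.3 below. For $\alpha<1$, Lemma 4.2 suffices. For $\alpha>1$ there are three cases.

*Case 1: $\alpha<2$, or $F=N$, or $D>\nu$.* Lemma 4.2 costs $\tilde O(\nu^{1-1/\alpha}+\sqrt\nu+\nu/D)$. The first term is at most $\sqrt n$, $F$, or $D$, respectively.

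Outside Case 1, $F=\sup_jf_j$. For $0\le l\le\alpha-1$, the function $f_l$ is nondecreasing in its first argument, and $f_0^2=f_1$. Hence $f_l(\nu,D)\le B$ for these $l$.

*Case 2: $qD^2<1$.* Use Lemma 4.2. Since $L<\nu/D^2$, we have $L^{\alpha-1}\le\nu^{1-2/\alpha}\cdot\nu/D^2=f_1(\nu,D)$. If $\alpha<4$, then $\sqrt{\nu L^{\alpha-3}}=O(\sqrt{\nu L})=O(\nu/D)$. If $\alpha>4$, this term is $O(\sqrt\nu\,L^{\alpha/2-2}\cdot L)=O(f_1(\nu,D))$.

*Case 3: $qD^2\ge1$.* Use Lemma 4.3. For $l<a$, the bound $L\le\nu^{1/\alpha}$ gives $\tau_l\le f_l(\nu,D)$. For $l=a$, put $m=\nu(D/\nu)^{e_a}$. If $m\ge1$, then $\tau_a=L^{\alpha-1-a}\nu/(Dm)=O(\nu/D)$. Otherwise $\tau_a/\tau_{a-1}=m/(qD^2)\le1$.

The expected cost is $\tilde O(B)$ in every case. We abort at a large constant times this bound. ∎

### 4.1 Trials by scanning

**Lemma 4.2.** *A trial of yield $1$ can be implemented with $\tilde O(1/(qD)+q^{-1/2})$ queries if $\alpha<1$. If $\alpha>1$ and $L=\Omega(1)$, it can be implemented with $\tilde O(L^{\alpha-1}+\sqrt{\nu L^{\alpha-3}}+\sqrt\nu+\nu/D)$ queries.*

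*Proof.* For $\alpha<1$, take $\sigma=q^\alpha/P$. Scan the single list for kept labels, removing each from $G$ once seen. There are $O(\log n)$ reports with high probability.

For $\alpha>1$, take $\rho_1=L^\alpha/\nu$ and all other parameters $1$. Read the first list, whose mean length is $L^{\alpha-1}$. Scan each later list for first occurrences of the labels present in all earlier lists. Each reported label occurs in the first two lists. The expected number of such labels is at most $L^{\alpha-2}$ for $\alpha\ge2$, by (4.1), and at most $y=1$ for $\alpha<2$. Apply a Chernoff bound and Lemma 2.1. ∎

### 4.2 Trials in a single run

**Lemma 4.3.** *Let $\alpha>1$, possibly an integer, and suppose $qD^2\ge1$ and $D\le\nu$. Put $w_l=L^l(D/\nu)^{e_l}$ and $\tau_l=L^{\alpha-1}/(Dw_l)$. One run of $\tilde O(D)$ queries implements, with high probability, a trial with $D/y\le\max\{D,\tau_0,\dots,\tau_a\}$.*

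*Proof.* Define
$$\bar w_l=\min_{l'\le l}w_{l'},\quad r=\min\{1,qD^2\bar w_a\},\quad r_l=\max\{\bar w_l,r\},\quad\rho_l=r_l/r_{l-1},\quad v_l=\bar w_l/r_l$$
for $l\le a$. The sequence $w_l$ is log-convex, so $r_l$ is log-convex and nonincreasing. Hence $\rho_1\le\dots\le\rho_a\le1$, with product $r$. Choose $\sigma$ so that $y=\min\{1,r\nu/L^\alpha\}$. This gives the claimed bound on $D/y$.

The $v_l$ are nonincreasing, with $v_a\ge1/(qD^2)$. Also $\bar w_l^2/\bar w_{l-1}\le w_l^2/w_{l-1}$. Indeed, equality holds if $w_l\le w_{l-1}$, and otherwise the left side is at most $w_{l-1}$. By (4.1), the expected number of $l$-chains is at most $t_l=r_l\nu L^{-l}$ for $l\le a$. Therefore
$$\frac{\rho_l}q\cdot\frac{t_lv_l^2}{v_{l-1}}=\frac{\nu^2}{L^{l+1}}\cdot\frac{\bar w_l^2}{\bar w_{l-1}}\le D^2\quad(l\le a),\qquad\frac{\rho_l}{qv_{l-1}}\le D^2\quad(l\le a+1).\tag{4.2}$$

The following hold with high probability.

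- List $l$ has length $\tilde O(\rho_l/q)$, since $\rho_l/q\ge\min\{1/q,D\}\ge1$.
- There are $O(\log n)$ complete labels.
- If label $i$ is missing from list $l$, then $\rho_lp_i/q=O(\log n)$. So it occurs $O(\log n)$ times in each earlier list.
- Incomplete labels have $\tilde O(1+t_l)$ $l$-chains in total. This is a Chernoff bound for their independent counts, truncated using the previous item.

We now test whether a given set of labels contains a complete one, treating labels outside it as blank. Retain each label with probability $1/\log n$. Thin each list at a rate $2^{-s}$, with $s$ chosen at random from $O(\log n)$ values, separately for each list. Apply Theorem 2.3 with $k=a$, $s_l=1$, $C=\mathrm{polylog}\,n$, and bounds $\tilde O(1+t_l)$. By (4.2) this costs $\tilde O(D)$.

If the set has no complete label, every thinned instance satisfies the promises and is negative. Otherwise, with probability $1/\mathrm{polylog}\,n$, exactly one complete label is retained and it occurs once in each thinned list. That instance satisfies the promises and is positive. So polylogarithmically many repetitions decide the question, and binary search finds all complete labels. ∎

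## 5 Integer Rényi entropy estimation

**Theorem 5.1.** *Theorem 1.1 holds for integers $\alpha\ge2$.*

*Proof.* Use the single scale $q=P^{1/\alpha}$, and count the $\alpha$-chains in a trial. The multiplicities are independent Poisson variables with means at most $1$. So the count has mean $yP_\alpha(p)/P$ and variance at most $2^\alpha y$, and $\tilde O(1/y)$ trials suffice.

If $F=N$ or $D>\nu$, set all parameters to $1$ and read the lists. This costs $\tilde O(\nu^{1-1/\alpha})=\tilde O(B)$. Otherwise $f_1<N$, so $D^2>N\ge1/q$, and Lemma 4.3 finds the complete labels. Each has $O(\log n)$ occurrences, which Grover search finds in the same run with $\tilde O(q^{-1/2})$ queries. Finally, $\tau_l=f_l(\nu,D)\le B$ for $l\le\alpha-1$. ∎

## 6 Min-entropy estimation

**Theorem 6.1.** *Theorem 1.1 holds for $\alpha=\infty$.*

*Proof.* For $D\le n^{2/3}$, use $O(n\log n)$ classical samples. Otherwise, as in [LW17], lower a threshold $q$ from $1$ by factors of $1+\gamma$, and stop when a test accepts. The test will accept if $\max_ip_i\ge(1+\gamma)q$ and reject if $\max_ip_i\le q/(1+\gamma)$. So we may assume $\max_ip_i\le2q$.

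A run takes a short list $X_1$ of $M=\lceil\min\{D^4/n^2,1/q\}\rceil$ samples. It also takes a long list $X_2=\dots=X_{k+1}$ of $\lceil k/q\rceil$ samples, where $k=\Theta(\gamma^{-2}\log n)$. It decides whether some label of the short list occurs at least $k$ times in the long list. The test accepts if any of $O(\log n/(qM))$ runs does. Chernoff bounds give correctness.

Let $c^*$ be the largest multiplicity in the long list of a label from the short list. If $c^*\le k$, Theorem 2.3 applies with $s_l=\binom k{l-1}$, $t_l=M$, and $C=O(\log n)$. Here we use that $\binom c{l-1}/\binom k{l-1}$ is nonincreasing in $l$ for $c\le k$. Take $v_1=\dots=v_k=n/D^2$. Then $Mv_l^2\le2$, and the cost is $\tilde O(D)$.

To remove the assumption $c^*\le k$, delete each entry of the long list after an independent exponential time of rate $1$. Apply the decision procedure at all multiples of $1/k$ up to time $O(\log n)$. A negative instance stays negative. In a positive instance, $c^*$ passes through $k$, and it stays there until the next inspection with probability at least $1/e$. So $O(\log n)$ repetitions suffice.

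The total cost is $\tilde O(D+n^3/D^3)$. ∎

## 7 Quantum lower bounds

An algorithm with $T<D$ is also a $(T,T)$-algorithm, and our bounds are nonincreasing in $D$. So assume $D\le T$. Pack consecutive runs greedily into *rounds* of at most $D$ queries, deferring measurements to the end of each round. Two consecutive rounds contain more than $D$ queries. After padding, there is a fixed number $R\le3T/D$ of rounds, each with exactly $D$ controlled queries.

A *transcript* $h$ lists the outcomes of the rounds completed so far. Let $\mathsf P_x(h)$ be its probability on input $x$. Let $\psi_h(x)$ be the state at the end of the next round, just before it is measured.

**Lemma 7.1 (minimum weights).** *For any inputs $x_0,\dots,x_s$, put*
$$\mathcal E=\sum_{|h|<R}\Big(\min_a\mathsf P_{x_a}(h)\Big)\sum_a\|\psi_h(x_a)-\psi_h(x_0)\|^2.$$
*The final transcripts on $x_0$ and on any $x_a$ have total variation distance at most $5\sqrt{\mathcal E}$.*

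*Proof.* Run the algorithm on $x_0$. Let $Z_a=\sqrt{\mathsf P_{x_a}(h)/\mathsf P_{x_0}(h)}$, let $Z_a'$ be its value one round later, and put $d_a=\|\psi_h(x_a)-\psi_h(x_0)\|^2$. Then $\mathbb E[Z_a'^2\mid h]\le Z_a^2$, and
$$\mathbb E[Z_a'\mid h]=Z_a\sum_o|\langle o|\psi_h(x_a)\rangle|\,|\langle o|\psi_h(x_0)\rangle|\ge Z_a(1-d_a/2).$$
So $Y=\sum_a(Z_a-1)^2$ grows in conditional expectation by at most $\sum_aZ_ad_a$.

Stop at the first time $\tau$ when $Y>1/4$, or at the end. Before stopping, every $Z_a$ lies in $[1/2,3/2]$, so $\mathsf P_{x_0}(h)\le4\min_a\mathsf P_{x_a}(h)$. Hence $\mathbb EY_\tau\le6\mathcal E$.

The total variation distance is the mean of $(1-Z_a^2)_+$ at the end. This variable is at most $2\sqrt{Y_\tau}$, whether or not we stopped early. Its mean is therefore at most $2\sqrt{6\mathcal E}$. ∎

In particular, $\mathcal E\ge1/225$ whenever the algorithm distinguishes $x_0$ from some $x_a$ with bounded error.

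### 7.1 Differences over positions ($1<\alpha\le\infty$, strings)

Fix integers $1\le j<L\le m$, and let $S=2m+mj(j+1)/2$. Consider strings of length $S$ over $jm+1$ labels and a blank symbol. Choose $x$ uniformly among those with $2m$ blanks and exactly $m$ labels of each multiplicity $1,\dots,j$. Exactly one label is absent from $x$.

Let $u_1,\dots,u_L$ be uniformly random distinct blank positions. For $A\subseteq[L]$, obtain $x^A$ by writing the absent label at the positions $u_a$ with $a\in A$. To turn a string into an oracle, let a blank at position $u$ stand for a private label belonging to $u$. This uses $S+jm+1$ labels in all.

**Proposition 7.2.** *Suppose a $(T,D)$-algorithm rejects every such $x$ and accepts every $x^{[L]}$, with bounded error. Then*
$$T\ge2^{-O(L)}\min\{m,(m/D)^{1+e_j}\}.$$
*If $j=1$, then also $T=\Omega(\min\{m/L,\ m^2/(LD)^2\})$. The constants are absolute.*

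*Proof.* Put $\eta=D/m$. We may assume $\eta\le1$. Fix a round, and let $h$ range over the transcripts preceding it. Write $\psi(x^A)$ for the state at a given moment of this round, suppressing $h$. For $J\subseteq[L]$, define the seminorm
$$\|V\|_J^2=\mathbb E\sum_h\Big(\min_{A\subseteq J,\ |A|\le j}\mathsf P_{x^A}(h)\Big)\|V\|^2,$$
where the expectation is over $x,u_1,\dots,u_L$. It can only decrease when $J$ grows. Let $\Pi_a$ project the query index onto $u_a$.

**Step 1: two symmetries.** Suppose $a\in J$, and $V$ depends only on $h$, $x$, and the $u_c$ with $c\in J-a$. Given these, $u_a$ is uniform over at least $m$ positions. Dropping $a$ from the minimum gives
$$\|\Pi_aV\|_J\le m^{-1/2}\|V\|_{J-a}.\tag{7.1}$$

Next suppose $a\in A\subseteq J$ and $|A|\le j$. Given the string $x^A$, each of its $m+1$ labels of multiplicity $|A|$ is equally likely to be the planted one. Bounding the minimum by $\mathsf P_{x^A}(h)$ gives
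$$\|\Pi_a\psi(x^A)\|_J\le m^{-1/2}.\tag{7.2}$$

We apply these to linear combinations $V$ of the states $\psi(x^A)$. Split $V=G+G'$ into the terms with $a\notin A$ and those with $a\in A$. A query applies one unitary to $\Pi_aG$ and another to $\Pi_aG'$. So it raises $\|\Pi_aV\|^2$ by at most
$$4\|\Pi_aG\|\,\|\Pi_aG'\|.\tag{7.3}$$
At indices where the inputs agree, it preserves the norm. The gates between queries preserve $\|V\|$.

**Step 2: differences.** Let $\partial_A\psi=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\psi(x^{A'})$. For $|A|=l\le j$, let $\mu_l$ be the maximum of $\|\partial_A\psi\|_A^2$ during the round. Then $\mu_0=1$, and for $l\ge1$ the difference is initially zero.

For $a\in A$, we have $G=-\partial_{A-a}\psi$, and $G'$ is a signed sum of $2^{l-1}$ states covered by (7.2). By (7.1)–(7.3) and Cauchy–Schwarz,
$$\mu_l\le D\cdot l\cdot4\sqrt{\mu_{l-1}/m}\cdot2^{l-1}/\sqrt m\le4^l\eta\sqrt{\mu_{l-1}}.$$
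By induction,
$$\mu_l\le16^l\eta^{e_l}.\tag{7.4}$$

**Step 3: the heavy input.** Define
$$\Xi=\psi(x^{[L]})-\sum_{|A|\le j}\partial_A\psi,\qquad V_J=\sum_{A\subseteq J,\ |A|=j}\partial_A\psi.$$
Initially $\Xi=0$. For $a\notin A$, the sum $\partial_A\psi+\partial_{A+a}\psi$ involves only inputs in which $u_a$ is planted. So the terms of $\Xi$ in which $u_a$ is blank sum to $-V_{[L]-a}$.

A query therefore acts on $\Xi$ as the oracle of $x^{[L]}$ does, up to an error of squared norm at most $4\sum_a\|\Pi_aV_{[L]-a}\|^2$. By (7.1) and the triangle inequality,
$$\|\Xi\|_{[L]}^2\le\frac{4D^2L}m\max\|V_{[L-1]}\|_{[L-1]}^2,\tag{7.5}$$
where the maximum is over the moments of the round.

**Step 4: summing over rounds.** Apply Lemma 7.1 to $x_0=x$, the inputs $x^A$ with $|A|\le j$, and $x^{[L]}$. Each difference from $\psi(x)$ is a sum of at most $2^L$ terms $\partial_A\psi$ with $1\le|A|\le j$, plus $\Xi$ for the last input. By (7.4) and (7.5),
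$$\frac1{225}\le\mathbb E\mathcal E\le\frac{3T}D\,2^{O(L)}\big(\eta+D\eta^{1+e_j}\big).$$
This is the first claim.

For $j=1$, we may assume $8L\eta\le1$, since otherwise the claimed bound is $O(1)$. Let $\beta_s$ be the maximum of $\|V_J\|_J^2$ during the round, for $|J|=s$. In (7.3) take $G=V_{J-a}-\psi(x)$ and $G'=\psi(x^{\{a\}})$. This gives $\beta_s\le4s\eta(1+\sqrt{\beta_{s-1}})$. Since $\beta_0=0$, induction gives $\beta_s\le8s\eta$.

Now $\psi(x^{[L]})-\psi(x)=V_{[L]}+\Xi$, so
$$\frac1{225}\le\frac{3T}D\Big(L\beta_1+2\beta_L+\frac{8D^2L}m\beta_{L-1}\Big)=O\Big(\frac{TL}m+\frac{TD^2L^2}{m^2}\Big).$$
This is the second claim. ∎

*Proof of Theorem 1.2(a).* Take $j=\lceil\log_2\log n\rceil$, $L=\lceil e^{3\epsilon}j\rceil$, and $m=\Theta(n/j^2)$ small enough that the labels fit in $[n]$. The min-entropies are $\log(S/j)$ and $\log(S/L)$, which differ by at least $3\epsilon$. Moreover $2^{O(L)}=\mathrm{polylog}\,n$ and $n^{2-e_j}=O(1)$. ∎

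*Proof of Theorem 1.2(b).* Take $j=1$, $m=\lfloor n/5\rfloor$, and $L=\lceil e^{3\epsilon}S^{1/\alpha}\rceil$. The oracle $x$ has entropy $\log S$. The oracle $x^{[L]}$ has $P_\alpha\ge(L/S)^\alpha$, so its entropy is at most $\log S-3\epsilon$. Finally, $m/L=\Theta(N)$. ∎

*Proof of Theorem 1.4.* Take $j=k-1$ and $L=k$, and pad the string with private labels. ∎

### 7.2 Differences over amplitudes ($1<\alpha<\infty$, purified)

*Proof of Theorem 1.2(c).* Put $\eta=D/n\le1$ and $w_l=n^{l/\alpha}\eta^{e_l}$, so that $f_l=N/(Dw_l)$. Let $j\ge1$ be the first minimizer of $w_j$. Since $w_l/w_{l-1}=n^{1/\alpha}\eta^{2^{1-l}}$ is nondecreasing, we have $j\le1+\log_2\alpha$, and $w_l\le w_1=D/N$ for $1\le l\le j$.

**The oracles.** Let $m=\lfloor n/2\rfloor$. Let $U_0$ prepare the uniform superposition $|\star\rangle$ of labels $m+1,\dots,2m$. For $y\in\mathbb R^m$ define
$$X_i=|i\rangle\langle\star|+|\star\rangle\langle i|,\qquad U_y=\exp\Big(-\mathrm i\sum_iy_iX_i\Big)U_0.$$
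Label $i\le m$ has probability $y_i^2\sin^2\|y\|/\|y\|^2$. Every other label has probability at most $1/m$.

Put $b=1/(2j\sqrt m)$. Choose $i\in[m]$ uniformly, and choose the other coordinates of $y$ independently and uniformly from $\{0,b,\dots,jb\}$. Let input $k$ be the oracle with $y_i=kb$.

Input $0$ has entropy at least $\log m$. Let $\kappa=\lceil Cn^{1/(2\alpha)}\rceil$. For large $n$, input $\kappa$ has $\|y\|\le1$ and $p_i\ge\kappa^2b^2/2$. For a large constant $C$, its entropy is therefore below $\log m-3\epsilon$.

**The differences.** Fix a round. In this proof, set
$$\|V\|_*^2=\mathbb E\sum_h\Big(\min_{0\le k\le j}\mathsf P_k(h)\Big)\|V\|^2.$$
Let $\Pi_i=|i\rangle\langle i|$. Input $k\le j$ is a fully random $y$ conditioned on $y_i=kb$, an event of probability $1/(j+1)$. Since $\sum_i\Pi_i\le I$,
$$\|\Pi_i\psi(k)\|_*^2\le(j+1)/m.\tag{7.6}$$

View each query as evolution for unit time. Controls and inverses multiply all $X_i$ by a control operator with eigenvalues $0,\pm1$, which we absorb into $X_i$. Then $\mathrm i\dot\psi(k)=(H+kbX_i)\psi(k)$, where $H$ is Hermitian and independent of $k$. The differences $\Delta_l=\sum_k(-1)^{l-k}\binom lk\psi(k)$ satisfy
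$$\mathrm i\dot\Delta_l=(H+lbX_i)\Delta_l+lbX_i\Delta_{l-1}.\tag{7.7}$$
Since $X_i=\Pi_iX_i+X_i\Pi_i$, equation (7.6) gives, for $1\le l\le j$,
$$\frac d{dt}\|\Delta_l\|_*^2\le2lb\big(\|\Pi_i\Delta_l\|_*\|\Delta_{l-1}\|_*+\|\Delta_l\|_*\|\Pi_i\Delta_{l-1}\|_*\big)=O(1/n)\big(\|\Delta_{l-1}\|_*+\|\Delta_l\|_*\big).$$
Let $\mu_l$ be the maximum of $\|\Delta_l\|_*^2$ during the round. Then $\mu_0\le1$ and $\mu_l=O(\eta\sqrt{\mu_{l-1}}+\eta^2)$. Hence $\mu_l=O(\eta^{e_l})$.

**The heavy input.** The remainder $\Xi=\psi(\kappa)-\sum_{l=0}^j\binom\kappa l\Delta_l$ is initially zero. In (7.7), the identity $(l+1)\binom\kappa{l+1}=(\kappa-l)\binom\kappa l$ makes the terms telescope:
$$\mathrm i\dot\Xi=(H+\kappa bX_i)\Xi+b(\kappa-j)\binom\kappa jX_i\Delta_j.$$
So $\|\Xi\|_*^2\le D^2b^2\kappa^{2j+2}\mu_j=O(D^2w_j/N)$. Also $\binom\kappa l^2\mu_l=O(w_l)=O(D/N)$ for $1\le l\le j$. Lemma 7.1, applied to inputs $0,\dots,j,\kappa$, gives
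$$\frac1{225}\le O\Big(\frac TD\Big)\Big(\frac DN+\frac{D^2w_j}N\Big)=O\Big(\frac TN+\frac T{f_j}\Big).$$
Thus $T=\Omega(F)$. ∎

### 7.3 Analytic continuation ($\alpha=1$ and non-integer $\alpha$, strings)

Modify the algorithm as follows. In place of each query, with probability $1/(2D)$, *interrupt*: measure the query index, discard the state, and restart the round. An attempt at a round finishes with probability at least $1/2$. So the expected number of steps, meaning queries and interruptions, is at most $6T$. Abort after $600T$ steps. This changes every acceptance probability by at most $0.01$.

**Lemma 7.3.** *Suppose each oracle entry $O(u)$ is a fixed function of $u$ and a bit $b_u$. Let the polynomial $f(z)$ be the acceptance probability of the modified algorithm when the bits are independent Bernoulli$(z)$. Then $|f(z)|=O(1)$ for all complex $|z|\le c/(TD)$. The constants are absolute.*

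**Lemma 7.4.** *For large $K$, there are random variables $Y^{(0)},Y^{(1)}\in[0,K^2]$ with the same first $K$ moments, such that $\mathbb EY^{(0)}$ and $\mathbb E(Y^{(0)})^\alpha$ are at least $K^{-O(1)}$, and:*

- *for non-integer $\alpha$, $\mathbb E(Y^{(1)})^\alpha=o(\mathbb E(Y^{(0)})^\alpha)$;*
- *for $\alpha=1$, the two values of $\mathbb E[Y\log Y]/\mathbb EY$ differ by $\omega(1)$.*

*Proof of Theorem 1.2(d).* Take $K=\lceil2\log_2n\rceil$ and $m=\lfloor n/2\rfloor$. Draw $Y_1,\dots,Y_m$ independently from one of the two laws in Lemma 7.4. For a scale $s$ chosen below, give each position $u$ independent bits $b_{u,i}\sim\mathrm{Bernoulli}(sY_i)$. If $b_{u,i}$ is the only nonzero bit at $u$, set $O(u)=i$. Otherwise use a filler label. The filler is $m+1$ for $\alpha<1$, and is uniform in $\{m+1,\dots,2m\}$ for $\alpha\ge1$.

Take $S$ large enough that the entropy of the oracle is within $o(1)$ of the entropy of this entry distribution, with probability $1-o(1)$. Label $i$ has probability $\frac{sY_i}{1-sY_i}\prod_l(1-sY_l)$. By Chebyshev's inequality, the averages of $Y_i$, $Y_i^\alpha$, and $Y_i\log Y_i$ are within $n^{-1/3}$ of their means with probability $1-o(1)$.

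For $\alpha<1$, choose $s$ so that $ms^\alpha\mathbb E(Y^{(0)})^\alpha$ is a large constant $C$. The two power sums are then $1+C+o(1)$ and $1+o(1)$.

For $\alpha\ge1$, choose $s=1/(m\mathbb EY)$. Then $p_i=(1+\tilde O(n^{-1/3}))sY_i/e$ for $i\le m$. If $\alpha>1$, the power sum is $\Theta(m^{1-\alpha}\mathbb EY^\alpha/(\mathbb EY)^\alpha)$, which absorbs the fillers by Jensen's inequality. If $\alpha=1$, the entropy is a common term minus $\mathbb E[Y\log Y]/(e\,\mathbb EY)$, up to $o(1)$.

In every case the entropies differ by more than $3\epsilon$. Thresholding the estimate gives a test whose modified version has advantage at least $0.3$. Also $sK^2=\tilde O(n^{-\max\{1,1/\alpha\}})$.

Suppose $sK^2\le c/(2TD)$. Change the law of one $Y_i$ at a time, conditioning on the fillers and on the bits of all other labels. By Lemma 7.3 and Cauchy's estimates, $f(sY_i)$ is within $O(2^{-K})$ of a polynomial of degree $K$ in $Y_i$. So the total advantage is $O(m2^{-K})=o(1)$, a contradiction. Hence $TD=\Omega(1/(sK^2))$. ∎

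We finish with the two lemmas.

*Proof of Lemma 7.3.* Put $\zeta=|z|$. A *branch* specifies all coins and measurement outcomes so far, and the bits at the positions observed in interruptions. Its weight $\omega$ is the product of $z$ for each specified $1$ and $1-z$ for each specified $0$. Let $\Psi$ be its unnormalized state, including the square roots of the coin probabilities. Expand it as a function of the remaining, free bits:
$$\Psi(b)=\sum_A\hat\Psi_z(A)\prod_{u\in A}(b_u-z).$$
The formal Bernoulli$(z)$ average of $\|\Psi\|^2$ is $\sum_A(z(1-z))^{|A|}\langle\hat\Psi_{\bar z}(A),\hat\Psi_z(A)\rangle$. So $|f(z)|\le(\Phi_z+\Phi_{\bar z})/2$ at the end, where
$$\Phi_z=\sum_{\text{branches}}|\omega|\sum_A(2\zeta)^{|A|}\|\hat\Psi_z(A)\|^2.$$
Initially $\Phi_z=1$. Input-independent gates and measurements preserve it, as do steps at specified positions.

Fix a free position $u$ and a set $A\not\ni u$. Let $g$ and $d$ be the components of $\hat\Psi_z(A)$ and $\hat\Psi_z(A+u)$ with query index $u$. Up to a common factor, they contribute $\|g\|^2+2\zeta\|d\|^2$. The corresponding values at $b_u=0$ and $b_u=1$ are $g-zd$ and $g+(1-z)d$. Write $\Lambda=\zeta(\|g\|^2+\|g\|\|d\|+\zeta\|d\|^2)$.

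Up to a common unitary, a query applies $I$ if $b_u=0$ and some unitary $Q$ if $b_u=1$. It produces
$$g'=g+z(Q-I)(g+(1-z)d),\qquad d'=Qd+(Q-I)(g-zd),$$
which raises the contribution by $O(\Lambda)$. An interruption replaces the contribution by
$$|1-z|\,\|g-zd\|^2+\zeta\|g+(1-z)d\|^2\le\|g\|^2+\zeta\|d\|^2+O(\Lambda).$$
The net change is at most $O(\Lambda)-\zeta\|d\|^2/(2D)$. For $\zeta\le c/D$, the AM–GM inequality bounds this by $O(\zeta D)\|g\|^2$. Each step thus multiplies $\Phi_z$ by at most $1+O(\zeta D)$, and finally $\Phi_z\le e^{O(\zeta TD)}$. ∎

*Proof of Lemma 7.4.* Put $r=\lfloor\alpha\rfloor+1$ and $\delta=K^{-2/(r-\alpha)}$. Take the nodes
$$0,\ \delta^2,\ \dots,\ (r-1)\delta^2;\qquad\delta;\qquad1,\ 4,\ \dots,\ K^2,$$
with signed weights $\lambda(\xi)=K!^2/\prod_{\xi'\ne\xi}(\xi-\xi')$. These weights alternate in sign and annihilate polynomials of degree at most $K$. Let the two laws be the normalized positive and negative parts, with $Y^{(0)}$ the one that contains $\delta$.

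The first $r$ nodes have $|\lambda|=\Theta(\delta^{1-2r})$, and $|\lambda(\delta)|=\Theta(\delta^{-r})$. Also $|\lambda(k^2)|=O(k^{-2r})$, because
$$\prod_{l\in[K],\ l\ne k}|k^2-l^2|=\frac{(K+k)!\,(K-k)!}{2k^2}\ge\frac{K!^2}{2k^2}.$$
In particular $\Pr[Y^{(0)}=\delta]\ge K^{-O(1)}$, which gives the lower bounds on the means.

In $\sum_\xi|\lambda(\xi)|\xi^\alpha$, the three groups of nodes contribute $O(K^2\delta^{\alpha-r+1})$, $\Theta(K^2)$, and $O(K)$. For non-integer $\alpha$, the node $\delta$ dominates.

For $\alpha=1$, the nodes $\delta$ and $\delta^2$ have opposite signs and contribute $\Theta(K^2)$ each, while the rest contribute $O(1)$. The two values of $\mathbb E[Y\log Y]/\mathbb EY$ are then $\log\delta+o(1)$ and $2\log\delta+o(1)$. ∎

## A Theorem 2.3: Chain search

Let $M$ be a matrix with rows indexed by positive inputs $x$ and columns by negative inputs $y$. Define $\|M\|_{\rm adv}$ as the infimum of
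$$\Big(\max_x\sum_u\|a_{x,u}\|^2\cdot\max_y\sum_u\|b_{y,u}\|^2\Big)^{1/2}$$
over vectors with $M(x,y)=\sum_{u:\,x_u\ne y_u}\langle a_{x,u},b_{y,u}\rangle$. This is a norm. We use the dual adversary theorem [LMRŠS11]: the bounded-error quantum query complexity of a promise problem over a finite alphabet is $O(\|\mathbf 1\|_{\rm adv})$, where $\mathbf 1$ is the all-ones matrix.

*Proof of Theorem 2.3.* For a set $A$ of positions, let $x_A$ be the restriction of $x$ to $A$, and let $A_i$ be the part of $A$ holding label $i$. For $0<\tau\le1$, give $A_i$ weight $1$ if it is empty, $\tau v_l/s_l$ if it is an $l$-chain with $1\le l\le k$, and $0$ otherwise. Let $W(x_A)$ be the product of these weights, or $0$ if $A$ contains a blank.

Normalize to a probability distribution $\pi_x(A)=W(x_A)/Z_x$. Under $\pi_x$ the sets $A_i$ are independent, and for $1\le l\le k$,
$$\Pr[|A_i|=l]=\frac{\tau v_l\vartheta_l(i)}{z_i},\qquad1\le z_i=1+\tau\sum_{l=1}^kv_l\vartheta_l(i)\le1+kC.$$

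**From flows to vectors.** A flow $f_x$ assigns a number to each edge $A\to A+u$ with $\pi_x(A)>0$. Its divergence is outflow minus inflow. Its *energy* is $\sum_{A,u}N_uf_x(A,u)^2/\pi_x(A)$, where $N_u$ is the size of the list containing $u$.

Let $E$ be the set of positions where $x$ and $y$ agree. Take
$$a_{x,u}=\sqrt{N_u}\sum_A\frac{f_x(A,u)}{\sqrt{\pi_x(A)}}|A,x_A\rangle,\qquad b_{y,u}=\frac1{\sqrt{N_u}}\sum_A\sqrt{\pi_y(A)}\,|A,y_A\rangle.$$
Since $W(x_A)=W(y_A)$ for $A\subseteq E$,
$$\sum_{u\notin E}\langle a_{x,u},b_{y,u}\rangle=\sqrt{Z_x/Z_y}\sum_{A\subseteq E}\operatorname{div}f_x(A).\tag{A.1}$$
So this matrix has norm at most $\sqrt{(k+1)\max_x\mathrm{energy}(f_x)}$. The same holds with $x$ and $y$ exchanged.

To build flows for one label $i$, spread an amount $\phi_l$ evenly over the inclusions of its $(l-1)$-chains in its $l$-chains. This inclusion graph is biregular, so the energy is at most $|X_l|\phi_l^2/\Pr[|A_i|=l-1]$. Multiply by the distribution of the other labels, which preserves the energy. Different labels and levels use different edges, so their energies add.

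**Turning on the weights.** Define $G_\tau(x,y)=\sum_{A\subseteq E}\sqrt{\pi_x(A)\pi_y(A)}$. Then $G_\tau\to\mathbf 1$ as $\tau\to0$, and
$$\dot G_\tau=\frac12\sqrt{Z_x/Z_y}\sum_{A\subseteq E}\dot\pi_x(A)+\frac12\sqrt{Z_y/Z_x}\sum_{A\subseteq E}\dot\pi_y(A).$$
For every label and $1\le l\le k$, take
$$\phi_l=\frac d{d\tau}\Pr[|A_i|\ge l]=z_i^{-2}\sum_{l'=l}^kv_{l'}\vartheta_{l'}(i)\le kCv_l\vartheta_l(i).$$
The resulting flow has divergence $-\dot\pi_x$. Since $\vartheta_l\le C\vartheta_{l-1}$, its energy is at most $\mathrm{poly}(C,k)\,\tau^{-1}\max_l|X_l|t_lv_l^2/v_{l-1}$. Apply (A.1) to both terms and use $\int_0^1\tau^{-1/2}d\tau=2$. This gives
$$\|\mathbf 1-G_1\|_{\rm adv}\le\mathrm{poly}(C,k)\max_l\sqrt{|X_l|t_lv_l^2/v_{l-1}}.$$

**Completing a chain.** Set $\tau=1$. For a positive $x$, take the label $i$ from the third promise, and use $\phi_l=\Pr[|A_i|<l]\le1$ for $1\le l\le k+1$. The energy is at most $\mathrm{poly}(C,k)\max_l|X_l|/v_{l-1}$.

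The divergence equals $\pi_x$, except on sets that contain a $(k+1)$-chain. No such set lies in $E$, because $y$ is negative. So (A.1) equals $G_1(x,y)$, and
$$\|G_1\|_{\rm adv}\le\mathrm{poly}(C,k)\max_l\sqrt{|X_l|/v_{l-1}}.$$
Adding the two bounds proves the theorem. ∎
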